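# A Short Proof of Väliaho's Criteria for Copositive Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Väliaho's three outer criteria decide whether a real symmetric matrix is copositive, strictly copositive, or copositive-plus by pivoting on its positive definite principal submatrices only. We prove all three, in their original form, by completing a square and applying a ratio test. The proof uses no eigenvalues, determinants, or compactness.

## 1. INTRODUCTION

The main results of Väliaho [9, Theorems 4.1–3] say that if a real symmetric matrix lies outside one of the three copositivity classes, this can be seen in a single row after pivoting on a suitable positive definite principal submatrix. The proofs in [9] rest on the structure theory of [1], [3], and [7] for matrices that lie outside a class while all their proper principal submatrices lie in it. We give a proof that needs none of this theory. In the support of a minimal counterexample to strict copositivity we choose a *maximal* positive definite pivot. Definiteness then holds by choice, maximality gives the sign of a diagonal element, and one ratio test gives the other signs. This settles the strictly copositive case, and each of the other two cases follows by one more ratio test. After the proofs we compare the argument with earlier ones. Finally, we deduce a rank theorem whose copositive-plus case could not be derived from the criteria in [9] without circularity.

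## 2. PRELIMINARIES

Throughout, $A=A^T\in\mathbb R^{n\times n}$ and $q(x)=x^TAx$. Vector inequalities hold componentwise, $e_j$ is the $j$th unit vector, and $\operatorname{supp}x=\{k: x_k\neq0\}$. For index sets $R$ and $S$, we write $A_{RS}$ and $x_R$ for the corresponding submatrix and subvector, and $R+i$ for $R\cup\{i\}$. We write pd for positive definite, and count the empty matrix as pd.

Let $A_{RR}$ be pd, and let $T$ be the complement of $R$. Pivoting on $A_{RR}$ produces the matrix $A^R=\mathscr P_RA=[a^R_{ij}]$ with blocks

$$
\begin{bmatrix}A^R_{RR}&A^R_{RT}\\ A^R_{TR}&A^R_{TT}\end{bmatrix}
=\begin{bmatrix}A_{RR}^{-1}&-A_{RR}^{-1}A_{RT}\\ A_{TR}A_{RR}^{-1}&A_{TT}-A_{TR}A_{RR}^{-1}A_{RT}\end{bmatrix}.
$$

In particular, $A^\varnothing=A$.

We call a pair $(R,i)$ *admissible* if $A_{RR}$ is pd and $i\notin R$; the set $R$ may be empty. Its *test vector* $u$ is given by

$$
u_R=-A_{RR}^{-1}A_{Ri},\qquad u_i=1,\qquad u_k=0\quad(k\notin R+i).
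$$

Direct multiplication and the symmetry of $A$ give

$$
u_R^T=-A^R_{iR},\qquad (Au)_R=0,\qquad (Au)_j=a^R_{ij}\quad(j\notin R),\qquad q(u)=a^R_{ii}. \tag{2.1}
$$

Every vector supported in $R+i$ has the form $w+tu$ with $w$ supported in $R$. Since $w^TAu=0$, we have $q(w+tu)=q(w)+t^2q(u)$. Hence

$$
q(u)>0\quad\Longrightarrow\quad A_{R+i,R+i}\text{ is pd}. \tag{2.2}
$$

## 3. BASIC THEORY

**DEFINITION 3.1.** The matrix $A$ is *copositive* if $q(x)\ge0$ for all $x\ge0$, and *strictly copositive* if $q(x)>0$ for all nonzero $x\ge0$. It is *copositive-plus* if it is copositive and $Ax=0$ for every $x\ge0$ with $q(x)=0$.

**REMARK 3.1.** Put

$$
N=\{x\in\mathbb R^n: x\ge0,\ x\ne0,\ q(x)\le0\}.
$$

Then $A$ fails to be strictly copositive exactly when $N\neq\varnothing$. Since $q(x)<0$ forces $Ax\ne0$, it fails to be copositive-plus exactly when $Ax\neq0$ for some $x\in N$. By (2.1), the test vector $u$ of an admissible pair $(R,i)$ satisfies

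$$
u\in N\quad\Longleftrightarrow\quad A^R_{i,R+i}\le0. \tag{3.1}
$$

Our tool is the ratio test of linear programming, in the following form.

**THEOREM 3.1.** *Let $x\ge0$, and let $d$ have a positive component and satisfy*

$$
\operatorname{supp}d\subseteq\operatorname{supp}x,\qquad q(d)\le0,\qquad x^TAd\ge0.
$$

*Then, for some $t>0$, the vector $z=x-td$ satisfies $z\ge0$, $\operatorname{supp}z\subsetneq\operatorname{supp}x$, and $q(z)\le q(x)$.*

*Proof.* Take $t=\min\{x_k/d_k: d_k>0\}>0$. Then $z\ge0$, and $z$ vanishes outside $\operatorname{supp}x$ and at an index attaining the minimum. Also $q(z)=q(x)-2t\,x^TAd+t^2q(d)\le q(x)$. ∎

**THEOREM 3.2.** *For every $x\in N$ there is a test vector $u\in N$ with $\operatorname{supp}u\subseteq\operatorname{supp}x$.*

*Proof.* We may assume that $S=\operatorname{supp}x$ is minimal under inclusion among the supports of members of $N$. Choose a maximal $R\subseteq S$ for which $A_{RR}$ is pd. As $q(x)\le0$, we have $R\ne S$. Take $i\in S\setminus R$, and let $u$ be the test vector of $(R,i)$. Then $\operatorname{supp}u\subseteq S$, and $q(u)\le0$ by (2.2) and the maximality of $R$.

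It remains to show that $u\ge0$. If not, then $u$ has components of both signs, because $u_i=1$. Choose $d\in\{u,-u\}$ with $x^TAd\ge0$, and let $z=x-td$ be given by Theorem 3.1. Since $d$ has a negative component, $z\neq0$. Thus $z\in N$, contradicting the minimality of $S$. ∎

## 4. CRITERIA FOR COPOSITIVITY

We now prove Väliaho's criteria, numbered as in [9].

**THEOREM 4.1.** *A real symmetric matrix $A$ fails to be copositive if and only if some admissible pair $(R,i)$ satisfies*

$$
A^R_{i,R+i}\le0\quad\text{and}\quad\bigl[\,a^R_{ii}=0\ \Rightarrow\ a^R_{ij}<0\text{ for some }j\notin R\,\bigr]. \tag{4.1}
$$

*Proof. Sufficiency:* By (3.1), the test vector $u$ lies in $N$. If $q(u)<0$, we are done. Otherwise $q(u)=0$ and $(Au)_j<0$ for some $j$, by (2.1). Then $q(u+se_j)=2s(Au)_j+s^2a_{jj}<0$ for small $s>0$.

*Necessity:* Among the vectors $x\ge0$ with $q(x)<0$, take one of minimal support. Let $u\in N$ be the test vector supplied by Theorem 3.2, and $(R,i)$ its pair. If $Au\ge0$, then Theorem 3.1 with $d=u$ contradicts the choice of $x$. So $(Au)_j<0$ for some $j$. By (2.1), $j\notin R$ and $a^R_{ij}<0$. Together with (3.1), this gives (4.1). ∎

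**THEOREM 4.2.** *A real symmetric matrix $A$ fails to be strictly copositive if and only if some admissible pair $(R,i)$ satisfies*

$$
A^R_{i,R+i}\le0. \tag{4.2}
$$

*Proof.* By Theorem 3.2, $N$ is nonempty if and only if it contains a test vector. Apply (3.1). ∎

**THEOREM 4.3.** *A real symmetric matrix $A$ fails to be copositive-plus if and only if some admissible pair $(R,i)$ satisfies*

$$
A^R_{i,R+i}\le0\quad\text{and}\quad\bigl[\,a^R_{ii}=0\ \Rightarrow\ a^R_{ij}\ne0\text{ for some }j\notin R\,\bigr]. \tag{4.3}
$$

*Proof.* By (2.1) and (3.1), condition (4.3) says precisely that the test vector satisfies $u\in N$ and $Au\ne0$.

*Sufficiency:* See Remark 3.1.

*Necessity:* Among the vectors $x\in N$ with $Ax\ne0$, take one of minimal support, and let $u\in N$ be the test vector supplied by Theorem 3.2. Suppose $Au=0$. Then Theorem 3.1 with $d=u$ gives a $z\ge0$ of smaller support with $q(z)\le0$ and $Az=Ax\ne0$. This contradicts the choice of $x$, so $Au\ne0$. ∎

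**REMARK 4.1.** Only field operations and comparisons have been used; in Theorem 4.1 one may take $s=-(Au)_j/(1+|a_{jj}|)$. The three criteria and their proofs therefore hold over any ordered field, with pd meaning that the form is positive on nonzero vectors.

**EXAMPLE 4.1.** For

$$
A=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}
$$

the only test vectors are $e_1$ and $e_2$. The form $q$ vanishes on both, although $A$ is not copositive. Thus $q(x)<0$ in Theorem 3.2 need not yield $q(u)<0$. This is why the proof of Theorem 4.1 looks for a negative component of $Au$.

We close the section with a comparison to earlier work. The necessity proofs in [9] pass to a smallest principal submatrix outside the class in question. Between them they use:

1. the theorem of Cottle, Habetler, and Lemke [1] and Hadeler [3] on the inertia and the inverse of a minimal noncopositive matrix [9, Theorem 3.6];
2. a sharpening of it, obtained from identities for minors [9, Theorem 3.7];
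3. the corresponding theorem on the rank and kernel of a copositive matrix that minimally fails to be strictly copositive [9, Theorem 3.10];
4. Pereira's singularity theorem for copositive-plus matrices, from [7] (see [9, Theorem 3.12]).

Theorems 3.1 and 3.2 above replace all four, as well as the case analysis of pivot tables that follows them in [9].

A determinantal form of Theorem 4.2 is due to Motzkin [5]; see [9, Theorem 4.8]. The closest later work known to us is Hildebrand's study of minimal zeros [4, Corollary 3.4, Lemma 3.7, Corollary 3.8]. For a matrix *already known to be copositive*, those results yield Theorem 3.2 and the necessity parts of Theorems 4.2 and 4.3. They start from the semidefiniteness of $A$ on the support of a zero, so the noncopositive case would need a separate argument. Our proof of Theorem 3.2 makes no such distinction.

Shrinking a support by moving along a line is a classical device. Motzkin and Straus [6] applied it to quadratic forms, and the related reduction to faces on which the form is strictly convex is used by Scozzari and Tardella [8]. The use of vectors $u$ with $Au\ge0$ to rule out minimal counterexamples also underlies Dickinson's certificate of copositivity [2]. What we add is the choice of a maximal pd pivot in Theorem 3.2, and the derivation of all three criteria from that one statement.

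## 5. ADDITIONAL RESULTS

The next theorem combines the copositive and copositive-plus cases of [9, Theorems 5.2–3]. The bound by the rank is due to Pereira [7]. Väliaho points out that its copositive-plus case enters his proof of Theorem 4.3, and so cannot be deduced from that theorem there. With the proof above this obstacle disappears, and his inertia argument covers both cases.

**THEOREM 5.1.** *Let the real symmetric matrix $A$ have rank $r$ and $p$ positive eigenvalues. Then $A$ is copositive (copositive-plus) if and only if all its principal submatrices of order at most $\min\{r,p+1\}$ are copositive (copositive-plus).*

*Proof.* Necessity follows by padding vectors with zeros. For sufficiency, suppose that $A$ lies outside the class, and take $(R,i)$ satisfying (4.1) (respectively (4.3)). If $a^R_{ii}<0$, put $S=R+i$. Otherwise put $S=R\cup\{i,j\}$, with $j$ as in the criterion. The relevant entries of $A^R$ depend only on $A_{SS}$, so $A_{SS}$ also lies outside the class.

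Now $A_{SS}$ is congruent to the direct sum of the pd matrix $A_{RR}$ and its Schur complement in $A_{SS}$. That complement is either the negative number $a^R_{ii}$ or a $2\times2$ matrix with determinant $-(a^R_{ij})^2<0$. By Sylvester's law of inertia, $A_{SS}$ has one negative and $|S|-1$ positive eigenvalues. It is therefore nonsingular, so $|S|\le r$. Moreover $q$ is positive definite on a subspace of dimension $|S|-1$, so $|S|\le p+1$. ∎
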